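# Optimal Stable Autoencoders for Functions of Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**—An autoencoder is stable if its encoder and decoder have Lipschitz constants that do not grow with the number $n$ of latent variables. Cohen, DeVore, Petrova and Wojtaszczyk determined the accuracy of stable autoencoders in Hilbert spaces, and asked what it is for classical smoothness classes in $L_p$. We settle this question for Sobolev classes of dominating mixed smoothness. Consider functions of $d$ variables with mixed smoothness $s$ in $L_q$. For all $1<p,q<\infty$ and all $s$ for which the class is compact in $L_p$, the optimal stable error is of order $n^{-s}(\log n)^{(d-1)s}$. No continuous encoder does better, so stability costs only a constant factor. Our encoder is Lipschitz on all of $L_p$, and therefore tolerates arbitrary input perturbations. The result extends to a range of Besov and Triebel–Lizorkin classes of mixed smoothness.

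## I. Introduction

Many learning systems map a high-dimensional input to a few latent variables and then work with those variables alone. Such a representation is of limited use if a small change of the input can change the code drastically, or if a small error in the code can ruin the reconstruction. Cohen et al. [1] introduced *stable manifold widths* to measure the best accuracy available when both effects are ruled out. These widths are also a benchmark for neural networks with stable parameter selection [2].

The usual way to get a short code is to keep the $n$ largest wavelet coefficients. This is unstable already for $n=1$: the nearby vectors $(1+\epsilon,1)$ and $(1,1+\epsilon)$ have distant reconstructions. In $L_2$ the problem can be repaired by a random projection and a Lipschitz extension [1]. Both tools rely on Euclidean geometry, and the behavior of classical smoothness classes in other $L_p$ spaces is left open in [1].

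We study classes of dominating mixed smoothness. They are a standard model in high-dimensional approximation and learning, because the dimension enters their rates only through a logarithm [3], [4]. They also present a specific obstacle. At each resolution, their wavelet expansion has $L\asymp(\log n)^{d-1}$ overlapping layers, one for each shape of rectangle. Suppose that each layer carries a flat signal of unit norm. The total $L_p$ norm is about $L^{1/2}$ if the signals occupy the same region, and about $L^{1/p}$ if they occupy disjoint regions. A latent norm that sees only the size of each layer cannot tell these cases apart, and loses a factor $L^{|1/2-1/p|}$. A stable code must therefore preserve the positions of the layers relative to one another.

Our approach is to compress all layers together. We superpose distant parts of the domain, using dyadic translations that act on every layer in the same way. Superposition creates interference whose total norm is large, but whose individual entries are small. A smooth sparsifying gate in the decoder then prevents these entries from adding up.

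### A. Contributions

- We determine the stable manifold widths of mixed Sobolev classes in $L_p$ up to constant factors, for all $1<p,q<\infty$ and the entire range of compact embeddings.
- We do the same for mixed Triebel–Lizorkin classes with fine index $\theta\ge2$, and for mixed Besov classes with $q,\theta\ge2$.
- The encoders are Lipschitz on the whole space, so the guarantee covers adversarial perturbations that leave the class.

### B. Notation

We write $|\cdot|$ for the Euclidean norm of a vector and for the cardinality of a set. A *field* is a vector-valued function $F$, and $\|F\|_r$ is the $L_r$ norm of $|F|$. Finite sets carry the uniform probability measure. Constants $C$, and those implied by $\asymp$, may depend on $d$ and on fixed exponents. They never depend on $n$, on the level $m$, or on the density $\phi$ introduced below.

## II. Related Work

### A. Nonlinear Widths

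Manifold widths [5] require only continuity of the encoder and decoder. Their orders for isotropic classes are known [5]–[7], and our lower bound uses the Borsuk–Ulam argument of Siegel [7]. Lipschitz widths [8] constrain the decoder alone.

When both maps are constrained, [1] shows that in a Hilbert space, $26n$ latent variables and Lipschitz constant $2$ give an error of at most three times the $n$th entropy number. This covers $p=2$. The bounds of [1] for general Banach spaces lose a power of $n$ in both the error and the Lipschitz constant. In contrast, we lose only constants in both.

### B. Mixed Smoothness

The rate $n^{-s}(\log n)^{(d-1)s}$ is familiar from entropy numbers and $n$-term approximation of mixed Sobolev classes [3], [9]. For sufficiently large $s$, it is also attained by continuous methods [10]. These results do not bound Lipschitz constants. We use two standard devices from this literature: decomposition by level sets of the square function, and geometric allocation of parameters to resolution levels.

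### C. Sketching and Sparsification

Hashing coordinates into buckets, and passing overloaded buckets to a later round, are well-known techniques in sparse recovery [11], [12]. The sketches there are linear, which is too restrictive here. Linear restricted isometries for $k$-sparse vectors in $\ell_p$ need roughly $k^p$ rows when $p\ne2$ [13]. Moreover, linear encoders lose a power of $n$ on Sobolev classes when $2\le q<p$, even for $d=1$ [14].

Gopalakrishnan et al. [15] show that a sparse projection makes the effect of an $\ell_\infty$-bounded disturbance scale with the number of retained coefficients, provided that the retained support does not change. Lemma 3(b) is an estimate of this kind for a smooth gate, with no condition on the support.

## III. Stable Autoencoding

### A. Problem Setup

Let $\mathcal K\subset L_p(\mathbb T^d)$. Following [1], define
$$
\delta^*_{n,\gamma}(\mathcal K)_p=\inf_{a,\,M,\,\|\cdot\|_Y}\ \sup_{f\in\mathcal K}\|f-M(a(f))\|_p .
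$$
The infimum is over norms $\|\cdot\|_Y$ on $\mathbb R^n$ and $\gamma$-Lipschitz maps $a:\mathcal K\to\mathbb R^n$ and $M:\mathbb R^n\to L_p$. Requiring $a$ to be $\gamma$-Lipschitz on all of $L_p$ gives the width $\bar\delta_{n,\gamma}\ge\delta^*_{n,\gamma}$.

We use the orthonormal basis of tensor products of periodized Meyer wavelets. A *layer* is an index $\mathbf j\in\{-1,0,1,\dots\}^d$, where $-1$ stands for the constant function. Its *shape* is $\mathbf j^+=(\max(j_i,0))_i$, and its *level* is $|\mathbf j|=\sum_i j_i^+$. The layer has one wavelet $\psi_{\mathbf j,Q}$ for each dyadic rectangle $Q$ with side lengths $2^{-j_i^+}$. We represent $f$ by the field $F=(F_{\mathbf j})_{\mathbf j}$, where
$$
F_{\mathbf j}=\sum_Q c_{\mathbf j,Q}\mathbf 1_Q,\qquad c_{\mathbf j,Q}=2^{|\mathbf j|/2}\langle f,\psi_{\mathbf j,Q}\rangle .
$$
For $1<p<\infty$ this basis is unconditional, and the Littlewood–Paley theorem gives
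$$
\|f\|_p\asymp\|F\|_p. \tag{1}
$$
The Triebel–Lizorkin and Besov balls of mixed smoothness are
$$
\mathbf F^s_{q,\theta}=\Big\{f:\big\|(2^{s|\mathbf j|}F_{\mathbf j})_{\mathbf j}\big\|_{L_q(\ell_\theta)}\le1\Big\},\qquad
\mathbf B^s_{q,\theta}=\Big\{f:\big\|(2^{s|\mathbf j|}F_{\mathbf j})_{\mathbf j}\big\|_{\ell_\theta(L_q)}\le1\Big\}.
$$
These norms are equivalent to the classical ones. In particular, $\mathbf F^s_{q,2}$ is the mixed Sobolev ball, which for integer $s$ bounds the $L_q$ norms of all derivatives of order at most $s$ in each variable. See [16], [17] for these facts and for (1).

**Theorem 1.** *Let $d\ge1$, $1<p,q<\infty$, $2\le\theta\le\infty$ and $s>\max(1/q-1/p,0)$. Let $\mathcal K=\mathbf F^s_{q,\theta}$, or let $\mathcal K=\mathbf B^s_{q,\theta}$ with $q\ge2$. There is a constant $\gamma_0$ such that, for all $\gamma\ge\gamma_0$ and $n\ge2$,*
$$
\delta^*_{n,\gamma}(\mathcal K)_p\asymp\bar\delta_{n,\gamma}(\mathcal K)_p\asymp \varepsilon_n:=n^{-s}(\log n)^{(d-1)(s+1/2-1/\theta)} .
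$$
*The lower bound holds for every continuous encoder and every decoder.*

Thus, a single autoencoder satisfies
$$
\|f-M(a(f+e)+\xi)\|_p\le C\varepsilon_n+\gamma_0^2\|e\|_p+\gamma_0\|\xi\|_Y
$$
for every $f\in\mathcal K$, every input perturbation $e\in L_p$, and every latent perturbation $\xi$.

The proof occupies the rest of the paper. Let $X_m$ be the space of wavelet fields supported on the layers of level $m$. There are $L_m\asymp(m+1)^{d-1}$ such layers, and $N_m:=\dim X_m=2^mL_m$.

### B. Characterizing Stability

Let $V$ be the space of wavelet fields on finitely many layers. By a *pair* on $V$ we mean $C^1$ maps $a:V\to\mathbb R^n$ and $M:\mathbb R^n\to V$ with bounded derivatives. The following criterion lets us postpone the choice of latent norm. Note that the point $y$ in it is unrelated to $F$.

**Proposition 1.** *Suppose that $\|M'(y)a'(F)\|_{p\to p}\le\Gamma$ for all $F$ and $y$. Then $M\circ a$ can be realized with $n$ latent variables by a $\sqrt\Gamma$-Lipschitz encoder and decoder.*

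*Proof.* Define the seminorm $\|\xi\|_Y=\sup_y\|M'(y)\xi\|_p$. Integrating along segments shows that $M$ is $1$-Lipschitz and $a$ is $\Gamma$-Lipschitz for it. In particular, $M$ is constant along the null space of the seminorm. Pass to the quotient, rescale the norm, and pad with unused coordinates. ∎

We call a pair *$(A,\epsilon)$-diagonal* if, for all $F$ and $y$,
$$
M'(y)a'(F)=\Delta+E,
$$
where $\Delta$ multiplies each coefficient by a number in $[-A,A]$ and $\|E\|_{p\to p}\le\epsilon$. Clearly $\|\Delta\|_{p\to p}\le A$. We use two operations on pairs.

- *Rescaling.* Replacing $(a,M)$ by $(a(\cdot/\lambda),\lambda M)$ preserves $A$ and $\epsilon$.
- *Chaining.* Given two pairs, encode $F$ as $\big(a_1(F),\,a_2(F-M_1(a_1(F)))\big)$ and decode by $M_1(y_1)+M_2(y_2)$. The final residual is the residual of the second pair on the residual of the first. The product of derivatives has the form $(\Delta_1+E_1)+(\Delta_2+E_2)(I-\Delta_3-E_3)$. Hence chaining two $(C,\epsilon)$-diagonal pairs with $\epsilon\le C$ gives a $(C',C'\epsilon)$-diagonal pair.

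### C. Building Blocks

Until Section V-B, fix $1<q<p<\infty$ and $0<\kappa<1/3$. Define the constants
$$
k_0=\max\Big(\frac{2q}{q-1},\,8p+3\Big),\qquad k_1=4p(k_0+1)+2,\qquad \eta=\frac{\kappa}{4k_1+5},
$$
$$
v=\lceil1/\eta\rceil,\qquad D=\lceil2/\kappa\rceil,\qquad T=v+3,\qquad \phi_*=e^{-2/\eta}.
$$
To a density $0<\phi\le\phi_*$ we attach
$$
\Lambda=\phi^{-\eta},\qquad B=\phi^{-(1-\kappa)},\qquad \mu=\Lambda^{-2k_1-2}.
$$
We will use that $\Lambda\ge e^2$, $B\le\Lambda^v$ and $v\ge1/\eta\ge p$.

**Cells.** Fix a level $m$ and let $\tau=\lfloor m/(d(D+1))\rfloor$. Round each entry of a layer's shape down to a multiple of $\tau+1$, and put layers with the same rounded shape into one *family*. There are at most $(d(D+1)+1)^d$ families, a number independent of $m$.

Fix a family, and let $V\subset X_m$ be its space of wavelet fields. Let $U$ be the set of dyadic rectangles of the rounded shape, which we call *cells*. The next $\tau$ binary digits of each coordinate give a position within the cell, which lies in the group $Z=(\mathbb Z_2^\tau)^d$. Elements of $V$ are therefore functions on $\Omega=U\times Z$. Since $\log_2|U|\ge m-d\tau\ge dD\tau$,
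$$
|Z|^D\ \text{ divides }\ |U|. \tag{2}
$$

Let $\mathcal F$ be the space of all fields on $\Omega$ with one component per layer of the family. Let $\Pi:\mathcal F\to V$ average each component over the rectangles of its layer. This is an average over a subgroup of $Z$, so $\Pi$ commutes with translations of $Z$. We also note the following property:

$(\ast)$ If $F\in V$ and $w$ is a scalar function, then $\Pi(wF)$ is obtained by multiplying each $c_{\mathbf j,Q}$ by the mean of $w$ on $Q$.

**Partitions.** Divide $U$ into *groups*, and choose a shift $g_u\in Z$ for each cell. The sets $\{(u,z+g_u):u\in\mathcal G\}$, for a group $\mathcal G$ and $z\in Z$, partition $\Omega$. We call such a partition *admissible*, and its parts *blocks*. A bounded number of these partitions suffices to spread out any small set. The proof is in Appendix A.

**Lemma 1.** *Let $1/|\Omega|\le\phi\le\phi_*$. There are $DT$ admissible partitions, each with at most $3|U|/B$ groups of at most $\lceil B\rceil$ cells, with the following property. For every $A\subset\Omega$ of measure at most $\phi$, the points whose block contains at least $\Lambda^p$ points of $A$ in every one of the partitions have measure at most $C\phi\Lambda^{-p}$.*

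For an admissible partition, define
$$
\|H\|_{r,t}=\Big(\frac1{|\Omega|}\sum_{\text{blocks }b}\|H\|_{\ell_t(b)}^r\Big)^{1/r},
$$
where $\|H\|_{\ell_t(b)}$ is the unnormalized $\ell_t$ norm of $(|H(x)|)_{x\in b}$. This norm decreases in $t$, and $\|H\|_{r,r}=\|H\|_r$.

We need the vector-valued Stein inequality, due to Bourgain [18, Ch. 4]. If $1<r,t<\infty$ and each $E_l$ is a conditional expectation from one filtration, then
$$
\big\|(E_lh_{u,l})\big\|_{L_r(\ell_t(\ell_2))}\le C_{r,t}\big\|(h_{u,l})\big\|_{L_r(\ell_t(\ell_2))},
$$
where $\ell_2$ is taken over $l$ and $\ell_t$ over $u$. Apply this to $h_{u,l}(z)=H_l(u,z+g_u)$ within each group, once for each of the $d$ coordinates. Summing over groups gives
$$
\|\Pi H\|_{r,t}\le C\|H\|_{r,t}\qquad(1<r,t<\infty). \tag{3}
$$
The constant does not depend on the number of layers.

**Sketches.** Fix one of the partitions of Lemma 1, and let $n_0=\lceil4\mu^{-2}\log(4B)\rceil$. Hoeffding's inequality and a union bound, applied to random sign vectors, give $\lceil B\rceil$ unit vectors in $\mathbb R^{n_0}$ whose pairwise inner products have modulus at most $\mu$. Assign distinct vectors $\xi_u$ from this list to the cells of each group. For $x=(u,z)$ in a block $b$, set
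$$
(PH)(x)=\sum_{x'=(u',z')\in b}\langle\xi_u,\xi_{u'}\rangle H(x').
$$

**Lemma 2.** *The map $P$ commutes with $\Pi$, and $\dim PV\le C\phi^{1-2\kappa}\dim V$. For $1<r<\infty$ and $H\in\mathcal F$,*
$$
\|(P-I)\Pi H\|_{r,\infty}\le C\Lambda\mu\,\|H\|_{r,1}. \tag{4}
$$

*Proof.* The map $P$ is a linear combination of maps that copy one cell to another with a translation of $Z$. Each of these commutes with $\Pi$.

On a group $\mathcal G$, the field $PH$ is determined by $\sum_{u\in\mathcal G}\xi_u\otimes H(u,\cdot+g_u)$. For $H\in V$, this sum lies in a space of dimension $n_0\dim V/|U|$. Hence $\dim PV\le3n_0\dim V/B$, and $n_0\le C\Lambda^{4k_1+5}=C\phi^{-\kappa}$.

Finally, $|(P-I)H(x)|\le\mu\|H\|_{\ell_1(b)}$ for $x\in b$. By (3),
$$
\|(P-I)\Pi H\|_{r,\infty}\le\|\Pi(P-I)H\|_{r,v}\le C(2B)^{1/v}\mu\|H\|_{r,1},
$$
and $B^{1/v}\le\Lambda$. ∎

**Gates.** Let $\chi_0$ be a nondecreasing $C^1$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi=\chi_0^v$, so that $\chi'\le C\chi^{1-1/v}$. For $k\in\{1,k_0\}$ and a block $b$, define
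$$
\chi_x=\chi\big(k+1+\log_\Lambda|H(x)|\big),\qquad
\nu=\Big(\sum_{x\in b}\chi_x|H(x)|^p\Big)^{1/p},\qquad
\sigma=1-\chi(\log_\Lambda\nu-k),
$$
with the convention $\chi(-\infty)=0$. The gate is
$$
\Psi_k(H)(x)=\sigma\chi_xH(x)\qquad(x\in b).
$$
It removes small entries, and it shuts off blocks with a large load $\nu$. An entry passes unchanged if $|H(x)|\ge\Lambda^{-k}$ and $\nu\le\Lambda^k$. The next lemma is proved in Appendix A.

**Lemma 3.** *The map $\Psi_k$ is $C^1$, and the following hold for all $H,\dot H\in\mathcal F$.*

*(a) The derivative $\Psi_k'(H)$ is multiplication by the scalar function $\sigma\chi_x\in[0,1]$, plus an operator of $L_p$ norm at most $C/\log\Lambda$.*

*(b) On every block, $\|\Psi_k'(H)\dot H\|_{\ell_1(b)}\le C\Lambda^{4p(k+1)+2}\|\dot H\|_{\ell_\infty(b)}$.*

The exponent in (b) is at most $k_1$. By integration, (b) also bounds $\Psi_k(H)-\Psi_k(G)$ in terms of $H-G$.

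## IV. Analysis for Flat Fields

We first treat bounded fields with small support. Let $1/|\Omega|\le\phi\le\phi_*$, and let $P_i$ and $\Psi_k^{(i)}$ be the sketch and gates of the $i$th partition of Lemma 1. Given $W\in\mathcal F$, set $R_0=W$ and
$$
H_i=\Psi_1^{(i)}(R_{i-1}),\qquad R_i=R_{i-1}-H_i,\qquad i=1,\dots,DT.
$$
The encoder and decoder are
$$
a_\phi(W)=(P_i\Pi H_i)_i\in\prod_iP_iV,\qquad M_\phi(y)=\sum_i\Pi\,\Psi_{k_0}^{(i)}(y_i).
$$
If $\phi<1/|\Omega|$, we use no latent variables and output $0$.

**Theorem 2.** *For $0<\phi\le\phi_*$, these maps use at most $C\phi^{1-2\kappa}\dim V$ latent variables, and have the following properties.*

*(a) If $|W|\le1$ and $W$ is supported on a set of measure at most $\phi$, then*
$$
\|\Pi W-M_\phi(a_\phi(W))\|_r\le C\phi^{1/r+\eta}\qquad(q\le r\le p).
$$

*(b) For all $W$ and $y$, there are functions $w_i,w_i':\Omega\to[0,1]$ with $\sum_iw_i\le1$ such that*
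$$
\Big\|M_\phi'(y)a_\phi'(W)-\sum_i\Pi\, w_i'\,\Pi\, w_i\Big\|_{p\to p}\le\frac{C}{\log(1/\phi)} .
$$

Thus, a code of nearly the size of the support reduces the error bound by a factor $\phi^\eta$, compared with storing nothing.

*Proof.* If $\phi<1/|\Omega|$, then $W=0$ in (a) and both claims are trivial. Otherwise, the count of latent variables follows from Lemma 2. Below, block norms of quantities with index $i$ refer to the $i$th partition.

*Accuracy.* Let $G_i=\Pi H_i$. The error equals
$$
\Pi R_{DT}+\sum_i\Pi\big(G_i-\Psi_{k_0}^{(i)}(G_i)\big)+\sum_i\Pi\big(\Psi^{(i)}_{k_0}(G_i)-\Psi^{(i)}_{k_0}(P_iG_i)\big).
$$
By (3), it suffices to bound the argument of each $\Pi$ by $C\Lambda^{-1}\phi^{1/r}$ in $L_r$. Note that $|H_i|,|R_i|\le|R_{i-1}|\le|W|$ pointwise.

1. *The unencoded part.* Suppose that the $i$th block of $x$ contains fewer than $\Lambda^p$ points of the support of $W$. Its load is then at most $\Lambda$, so $\sigma=1$ and $|R_i(x)|\le\Lambda^{-1}$. By Lemma 1 and $r\le p$,
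$$
\|R_{DT}\|_r^r\le\Lambda^{-r}\phi+C\Lambda^{-p}\phi\le C\Lambda^{-r}\phi .
$$

2. *The part rejected by the decoder.* The load of $G_i$ on $b$ is at most $\|G_i\|_{\ell_r(b)}$. Hence the gate changes $G_i(x)$ only if $|G_i(x)|<\Lambda^{-k_0}$ or $\|G_i\|_{\ell_r(b)}>\Lambda^{k_0}$, and it changes it by at most $|G_i(x)|$. Let $r_0=(1+r)/2$. By (3) and $k_0\ge2r/(r-1)$, points of the first kind contribute at most
$$
\Lambda^{-k_0(r-r_0)}\|G_i\|_{r_0}^{r_0}\le C\Lambda^{-r}\phi
$$
to the $r$th power of the norm. For the second kind, Lemma 3(b) with $k=1$ gives $\|H_i\|_{\ell_1(b)}\le C\Lambda^{8p+2}$. By (3) and $k_0\ge8p+3$, these points contribute at most
$$
\Lambda^{-k_0r}\|G_i\|_{2r,r}^{2r}\le C\Lambda^{-k_0r}\|H_i\|_{2r,r}^{2r}\le C\Lambda^{(8p+2-k_0)r}\|H_i\|_r^r\le C\Lambda^{-r}\phi .
$$

3. *Interference.* Using Lemma 3(b), then (4), then Lemma 3(b) again, we obtain
$$
\begin{aligned}
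\|\Psi^{(i)}_{k_0}(G_i)-\Psi^{(i)}_{k_0}(P_iG_i)\|_r
&\le C\Lambda^{k_1}\|(P_i-I)\Pi H_i\|_{r,\infty}\\
&\le C\Lambda^{k_1+1}\mu\|H_i\|_{r,1}\\
&\le C\Lambda^{2k_1+1}\mu\|R_{i-1}\|_r\le C\Lambda^{-1}\phi^{1/r}.
\end{aligned}
$$

*Stability.* Now let $W$ and $y$ be arbitrary, and let dots denote derivatives in a direction $\dot W$. Let $h_i$ be the scalar function from Lemma 3(a) for the $i$th encoder gate. Put $w_i=h_i\prod_{l<i}(1-h_l)$, so that $\sum_iw_i\le1$. Since $DT$ is a constant, the chain rule gives
$$
\|\dot R_i\|_p\le C\|\dot W\|_p,\qquad\|\dot H_i-w_i\dot W\|_p\le\frac{C}{\log\Lambda}\|\dot W\|_p . \tag{5}
$$
The derivative of the $i$th part of the code is $\Pi\dot H_i+(P_i-I)\Pi\dot H_i$. Lemma 3(b) holds at every base point, so the calculation in step 3 gives
$$
\big\|(\Psi^{(i)}_{k_0})'(y_i)\,(P_i-I)\Pi\dot H_i\big\|_p\le C\Lambda^{2k_1+1}\mu\|\dot R_{i-1}\|_p\le C\Lambda^{-1}\|\dot W\|_p .
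$$
Let $w_i'$ be the scalar function from Lemma 3(a) at $y_i$. By (3) and (5), the remaining term $(\Psi^{(i)}_{k_0})'(y_i)\Pi\dot H_i$ differs from $w_i'\Pi(w_i\dot W)$ by at most $C\|\dot W\|_p/\log\Lambda$. We apply $\Pi$, sum over $i$, and use $\log\Lambda=\eta\log(1/\phi)$. ∎

## V. Analysis for Mixed Smoothness Classes

### A. A Single Level

We now split a general field into flat pieces according to its amplitude. The gain $\phi^\eta$ in Theorem 2 makes the residual slightly more integrable than the input. A bounded number of passes therefore takes us from $L_q$ to $L_p$.

**Theorem 3.** *For every $m\ge0$ and $0<\phi\le1/2$, there is a $\big(C,\,C/\log(1/\phi)\big)$-diagonal pair on $X_m$, with $M(0)=0$ and at most $C\phi^{1-3\kappa}N_m$ latent variables, such that*
$$
\|F-M(a(F))\|_p\le C\phi^{1/p-1/q}\qquad\text{whenever }\|F\|_q\le1 .
$$

*Proof.* If $\phi>\phi_*^2$, the identity map suffices, so assume $\phi\le\phi_*^2$. The number of families is bounded, and restriction to a family does not increase any $L_r$ norm. It is therefore enough to treat one family $V$. Let $c=\eta/5$. We first establish the following lemma.

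**Lemma 4.** *Let $q\le r<\bar r\le p$ with $1/r-1/\bar r\le c$. There is a $\big(1,\,C/\log(1/\phi)\big)$-diagonal pair on $V$, with at most $C\phi^{1-3\kappa}\dim V$ latent variables, such that*
$$
\|F\|_r\le\phi^{1/r}\quad\Longrightarrow\quad\|F-M(a(F))\|_{\bar r}\le C\phi^{1/\bar r}.
$$

*Proof of Lemma 4.* For integers $t\ge-1$, set
$$
\phi_t=\phi^{(1+c)^t},\qquad\lambda_t=(\phi/\phi_t)^{1/r},\qquad
\zeta_t=\chi\Big(\frac{\log(|F|/\lambda_t)}{\log(\lambda_{t+1}/\lambda_t)}\Big).
$$
Note that $\phi_t\le\phi_*$ and $\lambda_0=1$. Put $\omega_t=\zeta_t-\zeta_{t+1}\ge0$ and $W_t=\omega_tF$. Then $\sum_t\omega_t=\zeta_{-1}\le1$, and $W_t$ vanishes unless $\lambda_t<|F|<\lambda_{t+2}$. Define
$$
a(F)=\big(a_{\phi_t}(W_t/\lambda_{t+2})\big)_t,\qquad M(y)=\sum_t\lambda_{t+2}M_{\phi_t}(y_t).
$$
Only the finitely many $t$ with $\phi_t\ge1/|\Omega|$ contribute. Since $c\le\kappa$, the number of latent variables is at most
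$$
C\sum_t\phi_t^{1-2\kappa}\dim V\le C\phi^{(1-2\kappa)/(1+c)}\dim V\le C\phi^{1-3\kappa}\dim V .
$$

Suppose that $\|F\|_r\le\phi^{1/r}$, and write
$$
F=\Pi\big((1-\zeta_{-1})F\big)+\sum_t\Pi W_t .
$$
Since $|(1-\zeta_{-1})F|\le\min(|F|,1)$, the first term has $L_{\bar r}$ norm at most $C\phi^{1/\bar r}$. By Markov's inequality, the support of $W_t$ has measure at most $\phi_t$. Theorem 2(a) then recovers $\Pi W_t$ with $L_{\bar r}$ error at most
$$
C\lambda_{t+2}\phi_t^{1/\bar r+\eta}=C\phi^{1/r}\phi_t^{\,\eta+1/\bar r-(1+c)^2/r}\le C\phi^{1/r}\phi_t^{\,c},
$$
because the exponent is at least $5c-c-3c$. These errors sum to at most $C\phi^{1/r}\le C\phi^{1/\bar r}$.

For stability, let $F$ and $y$ be arbitrary. We have $\log(\lambda_{t+1}/\lambda_t)=(c/r)\log(1/\phi_t)$. Hence the derivative of $F\mapsto W_t$ is multiplication by $\omega_t$, up to an operator of norm $C/\log(1/\phi_t)$. By Theorem 2(b),
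$$
M'(y)a'(F)=\sum_{t,i}\Pi\, w'_{t,i}\,\Pi\, w_{t,i}\,\omega_t+E,\qquad
\|E\|_{p\to p}\le\sum_t\frac{C}{\log(1/\phi_t)}\le\frac{C}{\log(1/\phi)} .
$$
By $(\ast)$, the first sum acts on $V$ by multiplying $c_{\mathbf j,Q}$ by
$$
\sum_{t,i}\operatorname{mean}_Q(w'_{t,i})\,\operatorname{mean}_Q(w_{t,i}\omega_t)\in[0,1].
$$
This proves the lemma. ∎

Now choose exponents $q=r_1<\dots<r_{l+1}=p$ with $1/r_i-1/r_{i+1}\le c$ and $l\le\lceil1/c\rceil$. Chain the corresponding pairs of Lemma 4, rescaling each one to absorb the constant from the preceding pass. The resulting pair has $L_p$ error at most $C\phi^{1/p}$ whenever $\|F\|_q\le\phi^{1/q}$. A final rescaling gives Theorem 3. All the decoders vanish at the origin by construction. ∎

### B. Upper Bound in Theorem 1

Let $F^{(m)}\in X_m$ be the part of $F$ on level $m$, and put $\beta=1/2-1/\theta$. For $f\in\mathcal K$,
$$
\|F^{(m)}\|_q\le2^{-ms}L_m^\beta. \tag{6}
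$$
For $\mathbf F^s_{q,\theta}$, this is Hölder's inequality over the layers. For $\mathbf B^s_{q,\theta}$ with $q\ge2$, we first apply Minkowski's inequality $\|F^{(m)}\|_q^2\le\sum_{|\mathbf j|=m}\|F_{\mathbf j}\|_q^2$, and then Hölder's inequality.

Fix $J$, and store the levels $m\le J$ exactly. This takes at most $CN_J$ variables. If $q\ge p$, we discard the other levels. By (1) and (6), this linear scheme is stable and has error at most $C2^{-Js}L_J^\beta$.

Suppose now that $q<p$. Since $s>1/q-1/p$, we can choose $\varsigma>1$, and then $\kappa\in(0,1/3)$, such that
$$
\varsigma(1/q-1/p)<s,\qquad \varsigma(1-3\kappa)>1 .
$$
On level $m=J+i$ with $i\ge1$, we use Theorem 3 with $\phi=2^{-\varsigma i}$, rescaled by the right side of (6).

*Size.* The total number of latent variables is at most
$$
CN_J+C\sum_{i\ge1}2^{-\varsigma(1-3\kappa)i}\,2^{J+i}L_{J+i}\le CN_J .
$$
In particular, all but finitely many levels have no latent variables and are decoded as zero.

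*Accuracy.* By (1), the error is at most
$$
C\sum_{i\ge1}2^{\varsigma(1/q-1/p)i}\,2^{-(J+i)s}L_{J+i}^\beta\le C2^{-Js}L_J^\beta .
$$

*Stability.* The operator $M'(y)a'(F)$ is the sum of a coefficient multiplier bounded by $C$ and an operator $E=\bigoplus_{i\ge1}E_i$. Here $E_i$ acts on $X_{J+i}$ and has norm at most $C/i$. Let $p_-=\min(p,2)$ and $p_+=\max(p,2)$. Minkowski's inequality and the monotonicity of sequence norms give, for every field $G$,
$$
\Big(\sum_m\|G^{(m)}\|_p^{p_+}\Big)^{1/p_+}\le\|G\|_p\le\Big(\sum_m\|G^{(m)}\|_p^{p_-}\Big)^{1/p_-}.
$$
Since $1/p_--1/p_+<1/2$, Hölder's inequality yields
$$
\|E\|_{p\to p}\le C\Big(\sum_{i\ge1}i^{-2}\Big)^{1/2}\le C.
$$
Proposition 1 now gives Lipschitz constants independent of $J$. By (1), computing the finitely many levels in use and synthesizing the output are uniformly bounded linear operations. Hence the encoder is Lipschitz on all of $L_p$.

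Finally, take the largest $J$ for which the size bound $CN_J$ is at most $n$. Then $2^{-J}\asymp n^{-1}(\log n)^{d-1}$ and $L_J\asymp(\log n)^{d-1}$, so the error is at most $C\varepsilon_n$. For the finitely many $n$ with no such $J$, the zero map suffices. ∎

### C. Lower Bound in Theorem 1

We follow [7]. Let $a:\mathcal K\to\mathbb R^n$ be continuous, and take the smallest $m$ with $N_m\ge2n$. Put $h=2^{-ms}L_m^{-1/\theta}$. Every field in $X_m$ with coefficients in $[-h,h]$ represents an element of $\mathcal K$.

Consider the values of polynomials of degree at most $n$ at $N_m$ distinct points. They form an $(n+1)$-dimensional subspace of $\mathbb R^{N_m}$ in which every nonzero vector has at most $n$ zeros. By compactness, there is $\epsilon>0$ such that every unit vector $\xi$ of this subspace has at least $N_m-n$ entries of modulus at least $\epsilon$.

Let $f_\xi$ have level-$m$ coefficients $h\xi_i/\epsilon$, clipped to $[-h,h]$. The map $\xi\mapsto f_\xi\in\mathcal K$ is odd and continuous. By the Borsuk–Ulam theorem, $a(f_\xi)=a(-f_\xi)$ for some $\xi$. Any decoder therefore has error at least $\|f_\xi\|_p$ on one of these two inputs. The field $F$ of $f_\xi$ satisfies
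$$
\|F\|_p\ge L_m^{-1/2}\sum_{|\mathbf j|=m}\|F_{\mathbf j}\|_1\ge L_m^{-1/2}\,2^{-m}h\,(N_m-n)\ge\tfrac12\,2^{-ms}L_m^{\beta}.
$$
The right side is of order $\varepsilon_n$, and (1) completes the proof of Theorem 1. ∎

## VI. Conclusions

For mixed Sobolev classes with $1<p,q<\infty$, Lipschitz autoencoders are as accurate as continuous ones, including the power of the logarithm. The construction keeps the overlapping wavelet layers aligned while it compresses them. As a result, the decoder responds to any change of the code caused by the input almost as a bounded coefficient multiplier would.

The theorem does not cover $p\in\{1,\infty\}$, where (1) and (3) fail. It also leaves out fine indices $\theta<2$ and Besov classes with $q<2$, where the layers need not share a small support. The constant $\gamma_0$ depends on $d$ and on the exponents, and we have not tried to optimize it. Finally, the latent norm is defined through the decoder, as the definition in [1] allows. It would be useful to know which simpler norms can replace it.

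## References

[1] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, "Optimal stable nonlinear approximation," *Found. Comput. Math.*, vol. 22, pp. 607–648, 2022.

[2] R. DeVore, B. Hanin, and G. Petrova, "Neural network approximation," *Acta Numerica*, vol. 30, 2021.

[3] D. Dũng, V. Temlyakov, and T. Ullrich, *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

[4] T. Suzuki, "Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality," in *ICLR*, 2019.

[5] R. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, pp. 469–478, 1989.

[6] R. DeVore, G. Kyriazis, D. Leviatan, and V. Tikhomirov, "Wavelet compression and nonlinear $n$-widths," *Adv. Comput. Math.*, vol. 1, pp. 197–214, 1993.

[7] J. W. Siegel, "Sharp lower bounds on the manifold widths of Sobolev and Besov spaces," arXiv:2402.04407, 2024.

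[8] G. Petrova and P. Wojtaszczyk, "Lipschitz widths," *Constr. Approx.*, vol. 57, pp. 759–805, 2023.

[9] M. Hansen and W. Sickel, "Best $m$-term approximation and Lizorkin–Triebel spaces," *J. Approx. Theory*, vol. 163, 2011.

[10] D. Dũng, "Continuous algorithms in $n$-term approximation and non-linear widths," *J. Approx. Theory*, vol. 102, 2000.

[11] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *ICALP*, 2002.

[12] A. Gilbert, M. Strauss, J. Tropp, and R. Vershynin, "Algorithmic linear dimension reduction in the $\ell_1$ norm for sparse vectors," arXiv:cs/0608079, 2006.

[13] Z. Allen-Zhu, R. Gelashvili, and I. Razenshteyn, "Restricted isometry property for general $p$-norms," in *SoCG*, 2015.

[14] A. Pinkus, *$n$-Widths in Approximation Theory*. Springer, 1985.

[15] S. Gopalakrishnan, Z. Marzi, M. Cekic, U. Madhow, and R. Pedarsani, "Robust adversarial learning via sparsifying front ends," arXiv:1810.10625, 2018.

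[16] D. B. Bazarkhanov, "Wavelet approximation and Fourier widths of classes of periodic functions of several variables. I," *Proc. Steklov Inst. Math.*, vol. 269, 2010.

[17] J. Vybíral, "Function spaces with dominating mixed smoothness," *Dissertationes Math.*, vol. 436, 2006.

[18] T. Hytönen, J. van Neerven, M. Veraar, and L. Weis, *Analysis in Banach Spaces, Vol. I*. Springer, 2016.

## Appendix A: Proofs of Lemmas

### A. Partitions: Proof of Lemma 1

Put $\ell=\Lambda^p$, so that $\ell^{T-2}\ge\Lambda^{v+1}\ge e^2B$. By (2), we have $|Z|\le|U|^\kappa$. Therefore $B\le|\Omega|^{1-\kappa}\le|U|$, and $K:=\lceil|U|/B\rceil\le2|U|/B$.

*Choosing the groups.* Let $\pi_1,\dots,\pi_T:U\to\{1,\dots,K\}$ be independent uniformly random functions. For an integer $1\le h\le K/\ell$, consider the following event: there are sets $S_1,\dots,S_T$ of $h$ values each, and $Th$ cells $u$, such that $\pi_t(u)\in S_t$ for all $t$ and all these $u$. Since $|U|\le KB$, its probability is at most
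$$
\binom Kh^T\binom{|U|}{Th}\Big(\frac hK\Big)^{T^2h}
\le\Big[\frac{e^2B}{T}\Big(\frac hK\Big)^{T-2}\Big]^{Th}\le T^{-Th}.
$$
These probabilities sum to less than $1$. We fix functions for which none of the events occurs.

Let $S\subset U$ with $|S|\le|U|/B$. Each $\pi_t$ has at most $\lfloor|S|/\ell\rfloor\le K/\ell$ fibers that contain $\ell$ or more elements of $S$. It follows that:

$(\ast\ast)$ At most $T|S|/\ell$ cells lie in such a fiber for every $t$.

Cut the fibers of $\pi_t$ into groups of at most $\lceil B\rceil$ cells. This requires at most $K+|U|/B\le3|U|/B$ groups.

*Choosing the shifts.* By (2), there are maps $g^1,\dots,g^D:U\to Z$ such that $(g_u^1,\dots,g_u^D)$ is uniform on $Z^D$ when $u$ is uniform on $U$. Combining each $g^\alpha$ with each of the $T$ groupings gives $DT$ admissible partitions.

*Counting overloaded points.* Let $A$ have measure at most $\phi$. Call the set $\{(u,z+g^\alpha_u):u\in U\}$ the $\alpha$-*sheet* with index $z$. Call a sheet *heavy* if it contains more than $|U|/B$ points of $A$. For each $\alpha$, at most a fraction $\phi B=\phi^\kappa$ of the sheets is heavy.

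The indices of the $D$ sheets through a uniform point of $\Omega$ are independent and uniform. Hence the points for which all $D$ sheets are heavy have measure at most $\phi^{\kappa D}\le\phi^2$.

Every other point lies in a non-heavy $\alpha$-sheet for some $\alpha$. Apply $(\ast\ast)$ to the part of $A$ in each such sheet. Summing over sheets, at most $T|A|/\ell$ of their points have a block with $\ell$ or more points of $A$ in all $T$ partitions that use $g^\alpha$. Summing over $\alpha$, the set in the lemma has measure at most
$$
\phi^2+DT\phi/\ell\le C\phi\Lambda^{-p},
$$
where we used $\phi=\Lambda^{-1/\eta}\le\Lambda^{-p}$. ∎

### B. Gates: Proof of Lemma 3

The factor $\chi_x$ vanishes near $H(x)=0$, and $\sigma$ is constant near $\nu=0$. Hence $\Psi_k$ is $C^1$. Fix a block, and let all sums run over its points. The derivative in direction $\dot H$ is
$$
\sigma\chi_x\dot H(x)+\sigma\dot\chi_xH(x)+\dot\sigma\chi_xH(x). \tag{7}
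$$
Put $\rho_x=\chi_x^{1-1/v}$, so that $\chi_x\le\rho_x\le1$. From $\chi'\le C\chi^{1-1/v}$ we get
$$
|\dot\chi_x|\,|H(x)|\le\frac{C\rho_x|\dot H(x)|}{\log\Lambda},\qquad
|\dot\sigma|\le\frac{C}{\nu^p\log\Lambda}\sum_x\rho_x|H(x)|^{p-1}|\dot H(x)|. \tag{8}
$$
Moreover, $\dot\sigma=0$ unless $\Lambda^k<\nu<\Lambda^{k+1}$.

*(a)* The first term of (7) is the scalar multiplier. By (8), the second has $\ell_p$ norm at most $C\|\dot H\|_{\ell_p(b)}/\log\Lambda$. Since $v\ge p$, we have $\rho_x^{p/(p-1)}\le\chi_x$. Hölder's inequality in (8) therefore gives
$$
|\dot\sigma|\le \frac{C\|\dot H\|_{\ell_p(b)}}{\nu\log\Lambda}.
$$
The $\ell_p$ norm of $(\chi_xH(x))_x$ is at most $\nu$, so the third term obeys the same bound as the second. Summing $p$th powers over blocks proves (a).

*(b)* If $\nu\ge\Lambda^{k+1}$, then (7) vanishes. Otherwise, since $\chi_x>0$ implies $|H(x)|>\Lambda^{-k-1}$,
$$
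\sum_x\chi_x\le\Lambda^{p(k+1)}\nu^p\le\Lambda^{2p(k+1)}.
$$
A block has at most $2B$ points, so Hölder's inequality gives
$$
\Sigma:=\sum_x\rho_x\le(2B)^{1/v}\Big(\sum_x\chi_x\Big)^{1-1/v}\le2\Lambda^{2p(k+1)+1}.
$$
By (8), the first two terms of (7) have $\ell_1$ norm at most $C\Sigma\|\dot H\|_{\ell_\infty(b)}$.

If $\dot\sigma\ne0$, then $\nu>1$. In this case every entry satisfies $|H(x)|\le\nu$, because either $|H(x)|<1$ or $\chi_x=1$. Hence
$$
|\dot\sigma|\le\frac{C\Sigma}{\nu}\|\dot H\|_{\ell_\infty(b)},\qquad\sum_x\chi_x|H(x)|\le\Sigma\nu .
$$
The $\ell_1$ norm of (7) is thus at most $C(\Sigma+\Sigma^2)\|\dot H\|_{\ell_\infty(b)}\le C\Lambda^{4p(k+1)+2}\|\dot H\|_{\ell_\infty(b)}$. ∎
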